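# The Price of an Unknown Alternative for Hypothesis Testing in High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We call the logarithm of the ratio between the Type 2 Error of a test and the Chernoff–Stein benchmark the *loss* of the test. We determine which losses are attainable at a fixed level in Gaussian, logistic and Poisson regression with known dispersion, bounded linear predictors and a null model of fixed size. The design and the number $p$ of predictors are arbitrary. Every dictionary of directions yields an attainable weighted-$\ell_1$ bound on the loss. Conversely, for every test and every null parameter, one such bound lies below the loss at all alternatives closest to that parameter. Both statements hold up to constant factors and an additive term linear in the signal norm. Consequently, the minimax loss over any symmetric star-shaped class of signals is, up to constants, a smoothed Gaussian width that is the same for all these models. In the Gaussian model, the exactly calibrated collinearity test is asymptotically minimax, with the sharp constant, over $\ell_1$-balls of radius of order $\sqrt n$, for every design with $\ln p=o(\sqrt n)$.

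**Keywords:** collinearity test, generalized linear models, high dimensions, Chernoff–Stein lemma, Gaussian width

## 1 Introduction

Deciding whether a regression model omits relevant predictors is a basic problem of statistical testing. Consider a generalized linear model (GLM) with response $Y\in\mathbb R^n$, design $X=[v_1,\dots,v_p]$ and linear predictor $\eta=X\beta^*$. For a given $\mathcal S\subset\{1,\dots,p\}$, the null hypothesis is
$$H_0:\quad \eta\in\mathcal L:=\mathrm{Span}\{v_i: i\in\mathcal S\}.$$

Botev, Mathur, Moka and Penev [1] test $H_0$ with the collinearity statistic $T_n$, which is $n$ times the largest squared cosine between the residual and a projected candidate predictor. For the Gaussian model they prove
$$\ln\mathbb P[T_n\le q]\le-\frac{\|\nu\|^2}{2}+\Delta_n\sqrt q\,\|\nu\|+\frac{\Delta_n^2q\|\nu\|^2}{2n}.\tag{1}$$
Here $\nu$ is the standardized omitted signal, and $\Delta_n\|\nu\|$ is the $\ell_1$ norm of its coefficients on the normalized projected predictors.

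The first term in (1) is the Chernoff–Stein exponent [2] of an oracle who knows $\nu$. The remaining terms are the price of not knowing it. Whether similar bounds hold in logistic and Poisson regression is left open in [1]. Moreover, an upper bound cannot tell us whether the price belongs to the test or to the problem. Three lines of earlier work bear on these questions.

The first is the classical large-deviation theory. Strassen [3] found the second-order term of the oracle. Hoeffding [4] and Kallenberg and Kourouklis [5] gave tests that attain the leading exponent without knowing the alternative. Harsha, Ravi and Koch [6] computed the second-order term of divergence tests on finite alphabets, and Feder and Merhav [7] studied minimax ratios of error probabilities. In these results the model stays fixed as $n$ grows.

The second is high-dimensional detection. The smallest detectable signal is known for sparse regression with weakly correlated designs [8, 9], and it can behave quite differently for binary responses [10]. General classes of Gaussian shifts are studied in [11, 12]. This work locates the threshold of detection, rather than the rate at which the error decays above it.

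The third concerns soft maxima of Gaussian processes. Chu and Raginsky [13] bound their expectations, and Liu [14] gives two-sided bounds for information-constrained Gaussian couplings. Liu's result is the closest precedent for inequality (3) below. Mourtada [15] obtains a related geometric description of the regret in universal coding.

The purpose of this article is to describe the Type 2 Errors of *all* tests, for an arbitrary design. We show that bounds shaped like (1) are attainable in Gaussian, logistic and Poisson regression, and that up to constants nothing else is. The minimax price over a class of alternatives follows. The general results are nonasymptotic, and they need no Lindeberg condition, no eigenvalue condition and no relation between $p$ and $n$.

The results have limitations. Outside the Gaussian model we assume bounded linear predictors, and the bounds are guaranteed to match only when the null model has bounded size. The optimal tests need not be cheap to compute. We analyze $T_n$ itself only in the Gaussian model.

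Section 2 defines the loss and states the main results. Section 3 compares the likelihood-ratio test (LRT) and the collinearity test with the optimum. Section 4 concludes, and the proofs are in the Appendix.

## 2 The Type 2 Error Loss

Under $P_\eta$, let the $Y_i$ be independent with densities $\exp(y\eta_i-b(\eta_i))$ with respect to a fixed measure. We assume that $b$ is finite on $\mathbb R$ and that $b''>0$. This covers Gaussian, logistic and Poisson regression, with any known dispersion absorbed by rescaling.

Fix $\alpha\in(0,1)$ and $B>0$. Let $s=\dim\mathcal L$, and let $\Pi^\perp$ be the orthogonal projection onto $\mathcal L^\perp$. The null set is $\mathcal H_0=\mathcal L\cap[-B,B]^n$. We also allow a *simple null* $\mathcal H_0=\{\eta_0\}$ with $\eta_0\in[-B,B]^n$, and then we put $s=0$. Alternatives have the form $\eta_0+\nu$ with $\eta_0\in\mathcal H_0$ and $\|\nu\|_\infty\le B$.

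The positive constants $c,C$ depend only on $\alpha$, $B$ and $b$. The *Gaussian case* means the unit-variance Gaussian model with $B=\infty$. There the constants depend only on $\alpha$. Throughout, $Z\sim\mathcal N(0,I_n)$.

A test is a function $\varphi(Y)\in[0,1]$ with $\mathbb E_{\eta_0}\varphi\le\alpha$ for all $\eta_0\in\mathcal H_0$. Define the Chernoff–Stein exponent and the loss:
$$K(\eta):=\min_{\eta_0\in\mathcal H_0}\mathrm{KL}(P_{\eta_0}\|P_\eta),\qquad L_\varphi(\eta):=\ln\mathbb E_\eta[1-\varphi]+K(\eta).$$
For a simple null, $K(\eta_0+\nu)$ has order $\|\nu\|^2$, while the loss of the Neyman–Pearson test for that alternative lies between $\pm C(1+\|\nu\|)$. Up to this last term, the loss is thus the log-ratio of the Type 2 Errors of $\varphi$ and of the oracle.

A *dictionary* $\mathcal U=(u_1,u_2,\dots)$ is a sequence of unit vectors in $\mathbb R^n$, with repetitions allowed. Define the weighted collinearity statistic and its cost function:
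$$M_{\mathcal U}(z):=\sup_j\frac{|\langle u_j,z\rangle|}{\sqrt{\ln(j+1)}},\qquad \Lambda_{\mathcal U}(\nu):=\inf_a\Big\{\sum_j|a_j|\sqrt{\ln(j+1)}+\Big\|\nu-\sum_ja_ju_j\Big\|^2\Big\},$$
where the infimum is over finitely supported $a$. Our main result is the following.

**Theorem 1 (Attainable losses)**

*(a) For every dictionary $\mathcal U$ there is a test such that, for all $\eta_0\in\mathcal H_0$ and $\|\nu\|_\infty\le B$,*
$$L_\varphi(\eta_0+\nu)\le C\big\{1+\Lambda_{\mathcal U}(\nu)+\sqrt s\,\|\nu\|+s\ln(2+s)\big\}.$$

*(b) For every test $\varphi$ and every $\eta_0\in\mathcal H_0$ there is a dictionary $\mathcal U$ such that*
$$L_\varphi(\eta_0+\nu)\ge c\,\Lambda_{\mathcal U}(\nu)-C(1+\|\nu\|)$$
*for all $\|\nu\|_\infty\le B$ for which $\eta_0$ attains the minimum in $K(\eta_0+\nu)$.*

*In the Gaussian case the terms involving $s$ can be dropped, and the test in (a) rejects when $M_{\mathcal U}(\Pi^\perp Y)>C$. In logistic regression with a simple null, it rejects when $M_{\mathcal U}(Y-\mathbb E_{\eta_0}Y)>C$.*

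If $\mathcal U$ lists the normalized projected predictors, then $\Lambda_{\mathcal U}(\nu)\le\Delta_n\|\nu\|\sqrt{\ln(p+1)}$. Part (a) therefore gives a bound of the type (1) in logistic and Poisson regression.

Part (b) says that this mechanism is the only one. Any test, however constructed, implicitly ranks a list of directions, and its loss is small only at signals that are nearly sparse in that list. A single dictionary serves all signal sizes at once. In the Gaussian case, every test is thus matched by a weighted collinearity test, up to a constant factor and $C(1+\|\nu\|)$. This is a quantitative counterpart of Birnbaum's complete class theorem for convex acceptance regions [16].

Next, for a nonempty bounded class $\mathcal T$ of signals, define
$$\mathcal R(\mathcal T):=\inf_\varphi\ \sup_{\eta_0\in\mathcal H_0,\ \nu\in\mathcal T}L_\varphi(\eta_0+\nu),\qquad \rho:=\sup_{\nu\in\mathcal T}\|\nu\|.$$
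Let $w(V):=\mathbb E\sup_{t\in V}\langle t,Z\rangle$ be the Gaussian width and $\mathbb B$ the Euclidean unit ball. Set
$$G(\mathcal T):=\sup_\pi\mathbb E\ln\sum_\nu\pi_\nu e^{\langle\nu,Z\rangle},\qquad W(\mathcal T):=\inf\Big\{w(V)+\frac{r^2}2:\ \mathcal T\subset V+r\mathbb B\Big\}.$$
Here and below, priors $\pi$ on $\mathcal T$ are finitely supported.

**Theorem 2 (Minimax loss with the leading constant)** *Let the null be simple, let $\mathcal T\subset[-\tau,\tau]^n$ with $\tau\le B$, and let $D=\mathrm{diag}(b''(\eta_{0,i}))^{1/2}$. Then, with $\lambda=1+C\tau$,*
$$\lambda^{-1}G(D\mathcal T)-C(1+\rho)\le\mathcal R(\mathcal T)\le\lambda\,G(D\mathcal T)+C(1+\rho).\tag{2}$$
*In the Gaussian case, (2) holds with $\lambda=1$ for every $s$ and every bounded $\mathcal T\subset\mathcal L^\perp$. Moreover, every bounded $\mathcal T$ satisfies*
$$W(\mathcal T)/4\le G(\mathcal T)\le W(\mathcal T).\tag{3}$$

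In other words, if $\tau\to0$ and $G(D\mathcal T)/(1+\rho)\to\infty$, then the minimax loss is $(1+o(1))G(D\mathcal T)$. It then depends on the response distribution only through its variance.

Call $\mathcal T$ *balanced* if $t\mathcal T\subset\mathcal T$ for $|t|\le1$.

**Theorem 3 (Minimax loss with nuisance parameters)** *Let $\mathcal H_0=\mathcal L\cap[-B,B]^n$, and let $\mathcal T\subset\mathcal L^\perp\cap[-B,B]^n$ be bounded and balanced. Then*
$$c\,W(\mathcal T)-C\le\mathcal R(\mathcal T)\le C\big\{1+W(\mathcal T)+\sqrt s\,\rho+s\ln(2+s)\big\}.$$
*Given such classes $\mathcal T_1,\mathcal T_2,\dots$ with radii $\rho_i$, one test attains all their upper bounds, with the extra term $C\rho_i\sqrt{\ln(i+1)}$ for the $i$-th class. In the Gaussian case the terms involving $s$ can be dropped.*

A balanced class satisfies $\rho\le C(1+W(\mathcal T))$. Hence the two bounds match whenever $s$ is fixed, as is assumed in [1].

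## 3 Comparison with the LRT and the Collinearity Test

We now apply these results to the three regimes considered in [1]. Let $N(r)$ be the number of balls of radius $r$ needed to cover $\mathcal T$. Then
$$c\sup_r\min\big\{r^2,\ r\sqrt{\ln N(r)}\big\}\le W(\mathcal T)\le\inf_r\big\{r^2/2+\rho\sqrt{2\ln N(r)}\big\}.\tag{4}$$
For the upper bound, take $V$ to be the centers of a cover. For the lower bound, suppose that $\mathcal T\subset V+r'\mathbb B$. Either $r'>r/2$, or Sudakov's inequality gives $w(V)\ge cr\sqrt{\ln N(r)}$. Combining (4) with Theorem 3 gives a criterion for uniform Hodges–Lehmann efficiency.

**Corollary 1 (Attainability of the oracle exponent)** *In Theorem 3, suppose that $\rho=O(\sqrt n)$ and $s\ln(2+s)=o(n)$. Then $\mathcal R(\mathcal T)=o(n)$ if and only if $\ln N(\varepsilon\sqrt n)=o(n)$ for every $\varepsilon>0$.*

Below, $E$ is the span of the vectors $\Pi^\perp v_j$, and $d=\dim E\ge1$.

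**Classical Regime: $p=o(n)$.** In the Gaussian case, let $\mathcal T=E\cap\rho\mathbb B$. Since $N(\rho/2)\ge2^d$, we have $W(\mathcal T)\ge c\min\{\rho^2,\rho\sqrt d\}$. The LRT accepts only when the projection of $Y$ onto $E$ has norm at most $\sqrt d+C$. By (A1) in the Appendix, its loss is at most $\min\{\rho^2/2,\rho(\sqrt d+C)\}$. It therefore has the optimal order against unrestricted alternatives.

**Moderate Dimensions: $d/n\to\kappa>0$.** In any of our models, let $B<\infty$ and $\mathcal T=E\cap[-B,B]^n$. By Vaaler's theorem [17], this section of the cube has volume at least $(2B)^d$. Thus $N(c\sqrt d)\ge e^d$, and
$$cd\le W(\mathcal T)\le w(\mathcal T)\le B\sqrt{nd}.$$
Provided that $s\ln(2+s)=o(n)$, the oracle exponent is attainable over this class if and only if $d=o(n)$. In the proportional regime of [18], with $d/n\to\kappa>0$, every test loses order $n$, whatever the design.

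**High Dimensions: $p>n$.** In the Gaussian case, let $\mathcal T_k$ consist of the vectors $\Pi^\perp X\beta$ of norm at most $\rho$ for which $\beta$ has at most $k\le d$ nonzero entries. This class contains a $k$-dimensional ball, so $W(\mathcal T_k)\ge c\min\{\rho^2,\rho\sqrt k\}$. The loss of a test based on $\Pi^\perp Y$ never exceeds $\rho^2/2$ on $\mathcal T_k$, so the adaptation term in Theorem 3 is absorbed. Hence, for every design and every $\rho$, one test has the optimal order at all sparsity levels.

For the classes that appear in (1), the collinearity test itself is optimal. Let $u_j$ be the normalized nonzero vectors $\Pi^\perp v_j$, and let $q^*$ be the $1-\alpha$ quantile of $\max_j\langle u_j,Z\rangle^2$.

**Theorem 4 (Minimaxity of the collinearity test)** *In the Gaussian case, let $\mathcal T=\{\sum_ja_ju_j:\|a\|_1\le R\}$ with $R\ge1$. For every design,*
$$R\sqrt{q^*}-\ln(pR)-C\le\mathcal R(\mathcal T)\le R\sqrt{q^*}.$$
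*If $R\asymp\sqrt n$, $s=o(n)$ and $\ln p=o(\sqrt n)$, then the test that compares $T_n$ with its exact null quantile has maximal loss $(1+o(1))\mathcal R(\mathcal T)$ over $\mathcal T$.*

Thus the second term in (1), evaluated at the exact quantile, is asymptotically unavoidable over this class. This holds even for tests that know the variance, and for arbitrarily collinear predictors.

## 4 Conclusion

Up to constants, the attainable losses in the GLMs considered here are the weighted-$\ell_1$ costs $\Lambda_{\mathcal U}$, and the minimax loss is the smoothed Gaussian width $W$. The preference of the collinearity test for sparse alternatives is therefore shared, in a suitable dictionary, by every test.

Three questions remain open here: the extension to unbounded linear predictors outside the Gaussian model, the sharp dependence on a growing null model, and the computational cost of the optimal tests.

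## Appendix A Technical Arguments

Fix a null point $\eta_0$ and put $\xi=Y-\mathbb E_{\eta_0}Y$. Expectations involving $\xi$ are taken under $P_{\eta_0}$. The likelihood ratio of $P_{\eta_0+\theta}$ to $P_{\eta_0}$ is $\exp\{\langle\theta,\xi\rangle-\mathrm{KL}(P_{\eta_0}\|P_{\eta_0+\theta})\}$. Therefore,
$$\ln\mathbb E_{\eta_0+\theta}[1-\varphi]+\mathrm{KL}(P_{\eta_0}\|P_{\eta_0+\theta})=\ell_\varphi(\theta):=\ln\mathbb E\big[(1-\varphi)e^{\langle\theta,\xi\rangle}\big].\tag{A1}$$
This is the tilting identity behind (1). On bounded boxes the divergence lies between $c\|\theta\|^2$ and $C\|\theta\|^2$.

### Tools

We use the Efron–Stein inequality and the standard Gaussian inequalities [19], together with the following facts. In facts 2 and 3, tests have level $\alpha$ at $\eta_0$.

1. **Talagrand's convex hull theorem** [20]. If $V\subset\mathbb R^n$ is bounded and contains $0$, then there is a dictionary such that every $t\in V$ is a limit of finite sums $\sum_ja_ju_j$ with $\sum_j|a_j|\sqrt{\ln(j+1)}\le Cw(V)$. Here $C$ is universal.

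2. **Least favorable priors.** Suppose that for every prior $\pi$ on $\mathcal T$ some test satisfies $\sum_\theta\pi_\theta e^{\ell_\varphi(\theta)-h_\theta}\le1$. Then one test satisfies $\ell_\varphi(\theta)\le h_\theta$ on all of $\mathcal T$. Indeed, tests form a weak\* compact convex set on which $e^{\ell_\varphi(\theta)}$ is affine and continuous. Sion's minimax theorem [21] settles finite $\mathcal T$, and compactness settles the general case.

3. **Elementary bounds.** If $S\ge0$ and $\mathbb E[(1-\varphi)S]\le1$, then $1-\alpha\le\mathbb P[S\le t]+1/t$. Hence $S\le2/(1-\alpha)$ with probability at least $(1-\alpha)/2$. Also, Chebyshev's inequality for $\langle\theta,\xi\rangle$ gives $\ell_\varphi(\theta)\ge-C(1+\|\theta\|)$.

We also need four lemmas, which are proved at the end. Call a smooth, convex, Lipschitz function $H$ *$m$-regular* if $|\partial_i^3H|\le m\,\partial_i^2H$ for all $i$. This is a coordinatewise form of Bach's self-concordance [22]. Lemma 1 combines it with Lindeberg replacement, as used for soft maxima in [23].

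**Lemma 1 (Comparison)** *Let $H$ be $m$-regular, with $m$ bounded by a constant. There are constants $0<c_-\le1\le c_+$ such that*
$$\mathbb EH(c_-Z)\le\mathbb EH(\xi)\le\mathbb EH(c_+Z),\qquad \mathrm{Var}\,H(\xi)\le C\,\mathbb E\|\nabla H(\xi)\|^2.$$
*The same holds for $D^{-1}\xi$, and there $c_\pm=1\pm Cm$ is allowed when $m\le c$. In the Gaussian case, $c_\pm=1$ and no bound on $m$ is needed.*

For Lemma 2, take a prior $\pi$ on vectors $\theta$, with weights $g_\theta\in\{1,2,4,\dots,2^k\}$ satisfying $g_\theta\ge\|\theta\|$. Define the nested soft maximum $H_\pi:=F_0$ by
$$e^{\Phi_l(z)}:=\sum_{\theta:\,g_\theta=2^l}\pi_\theta e^{\langle\theta,z\rangle},\qquad F_{k+1}:=0,\qquad F_l:=\ln\big(e^{\Phi_l}+e^{F_{l+1}/2}\big).$$

**Lemma 2 (Nested soft maximum)** *Let $\overline H=\max\{0,\max_l2^{-l}\Phi_l\}$. Then $\overline H\le H_\pi\le\overline H+2\ln2$ and $\|\nabla H_\pi\|\le1$. If all $\|\theta\|_\infty\le\tau$, then $H_\pi$ is $10\tau$-regular, whatever the number of levels.*

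A *selection* is a finite-valued random element $\Theta$ defined jointly with $Z$. We write $x_\theta:=\mathbb E[Z\mid\Theta=\theta]$ and $\gamma:=\mathcal N(0,I_n)$.

**Lemma 3 (Removing superfluous information)** *Let $\Theta$ be a selection and $a\in(0,1)$. There is $\tilde Z\sim\gamma$ whose conditional laws $Q_\theta$ given $\Theta=\theta$ have means $ax_\theta$ and satisfy*
$$\mathbb E\,\mathrm{KL}(Q_\Theta\|\gamma)\le\frac{a^2\,\mathbb E\|x_\Theta\|^2}{2(1-a^2)}.$$
*If $\mathbb P[x_\Theta=0]\ge1/2$, then also $\mathrm{KL}(Q_\theta\|\gamma)\le\frac{a^2\|x_\theta\|^2}{2(1-a^2)}+\ln2$ for each $\theta$.*

**Lemma 4 (Duality)** *Let $g_\theta\ge1$ be weights on $\mathcal T\subset\mathbb R^n$. Suppose that every selection with values in $\mathcal T$ satisfies*
$$J(\Theta):=\mathbb E\,\frac{\langle\Theta,x_\Theta\rangle-\|x_\Theta\|^2/2}{g_\Theta}\le J_0.$$
*Then there are vectors $t_\theta$ with $\|\theta-t_\theta\|^2\le2J_0g_\theta$ and $w(\{t_\theta/g_\theta:\theta\in\mathcal T\})\le J_0$.*

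### Proof of Theorem 1

**Showing (b).** Let $\mathcal T=[-B,B]^n$, and let $g_\theta$ be the least power of two exceeding $\max\{1,\|\theta\|,\ell_\varphi(\theta)\}$. For any prior $\pi$,
$$\mathbb E\Big[(1-\varphi)\sum_le^{\Phi_l(\xi)-2^l}\Big]=\sum_\theta\pi_\theta e^{\ell_\varphi(\theta)-g_\theta}\le1.$$
By fact 3 and Lemma 2, $H_\pi(\xi)\le C$ with probability at least $(1-\alpha)/2$. Its variance is at most $C$ by Lemmas 1 and 2. Chebyshev's inequality and Lemma 1 then give
$$\mathbb EH_\pi(c_-Z)\le\mathbb EH_\pi(\xi)\le C.\tag{A2}$$

Now let $\Theta$ be a selection in $\mathcal T$ with law $\pi$. Replace it by a dummy symbol $*$ when an independent fair coin shows heads, and call the result $\Theta'$. The means $x_\theta$ are unchanged, and $x_*=0$. Apply Lemma 3 to $\Theta'$, with $a$ defined by $a/(1-a^2)=c_-$. For $\theta\ne*$, put
$$y_\theta(z):=c_-\langle\theta,z\rangle-\ln\frac{dQ_\theta}{d\gamma}(z)-g_\theta\{H_\pi(c_-z)+1\}.$$
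Since $y/g\le e^y$ for $g\ge1$, and since $\Phi_l\le2^lH_\pi$,
$$\mathbb E\Big[\frac{y_{\Theta'}(\tilde Z)}{g_{\Theta'}};\,\Theta'\ne*\Big]\le\int\sum_le^{\Phi_l(c_-z)-2^l\{H_\pi(c_-z)+1\}}\,\gamma(dz)\le\sum_le^{-2^l}<1.$$
We substitute the conditional means and the divergence bound of Lemma 3, and use $H_\pi\ge0$. This gives
$$\tfrac12\{c_-a\,J(\Theta)-\ln2\}\le\mathbb EH_\pi(c_-Z)+2.$$
By (A2), $J(\Theta)\le C$ for every selection.

Lemma 4 now supplies $t_\theta$ with $\|\theta-t_\theta\|^2\le Cg_\theta$ such that $V=\{t_\theta/g_\theta\}$ has width at most $C$. Since $V\subset C\mathbb B$, adding the origin keeps the width bounded. Fact 1 gives a dictionary with $\Lambda_{\mathcal U}(\theta)\le Cg_\theta$ for all $\theta$. Finally, fact 3 gives $g_\theta\le2\ell_\varphi(\theta)+C(1+\|\theta\|)$, and (b) follows from (A1).

**Showing (a) for a simple null.** We work on the larger box $[-3B,3B]^n$. Let $g_\theta$ be the least power of two exceeding $\max\{1,\|\theta\|,\Lambda_{\mathcal U}(\theta)\}$. The triangle inequality gives $g_\theta\le C(1+\Lambda_{\mathcal U}(\theta))$.

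Write $\theta=\sum_ja_ju_j+h_\theta$, with cost at most $g_\theta$. For a prior $\pi$, the variable $S=\sum_\theta\pi_\theta\exp\{c_+\langle h_\theta,Z\rangle-c_+^2\|h_\theta\|^2/2\}$ has mean one, and for all $l$,
$$2^{-l}\Phi_l(c_+Z)\le c_+M_{\mathcal U}(Z)+c_+^2/2+S.$$
Moreover,
$$\mathbb P[M_{\mathcal U}(Z)>t]\le2\sum_j(j+1)^{-t^2/2},\tag{A3}$$
so $\mathbb EM_{\mathcal U}(Z)\le C$. By Lemmas 1 and 2, the mean and variance of $H_\pi(\xi)$ are bounded uniformly in $\pi$.

Thus, for a large constant $A$, the test $\mathbb I\{H_\pi(\xi)>A\}$ has level $\alpha$. It satisfies
$$\sum_\theta\pi_\theta e^{\ell_\varphi(\theta)-(A+1)g_\theta}\le\sum_le^{-2^l}<1.$$
By fact 2, one test has $\ell_\varphi(\theta)\le(A+1)g_\theta$ throughout the box.

**Showing (a) for $s\ge1$.** Interleave $\mathcal U$ with a $1/2$-net of the unit sphere of $\mathcal L$ having at most $5^s$ points. Twice the convex hull of this net contains the unit ball of $\mathcal L$. The new dictionary therefore satisfies
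$$\Lambda_{\mathcal U'}(\nu+l)\le\sqrt2\,\Lambda_{\mathcal U}(\nu)+C\sqrt s\,\|l\|,\qquad l\in\mathcal L.$$

Let $\mathcal M$ be a maximal $1$-separated subset of $\mathcal H_0$. For $\zeta\in\mathcal M$, let $\varphi_\zeta$ be the test just constructed for $\mathcal U'$ and the simple null $\zeta$, at a level $\alpha'$. Put $\varphi=\min_\zeta\varphi_\zeta$.

If $\|\eta_0-\zeta\|\le1$, then $dP_{\eta_0}/dP_\zeta$ has second moment at most $C$ under $P_\zeta$. Cauchy–Schwarz gives $\mathbb E_{\eta_0}\varphi\le\sqrt{C\alpha'}$, which is at most $\alpha$ for a suitable constant $\alpha'$.

Next, let $\eta=\eta_0+\nu$ and $r=\|\zeta-\eta_0\|$. We have $K(\eta)\le C\|\nu\|^2$ and $\mathrm{KL}(P_\zeta\|P_\eta)\ge\max\{K(\eta),c\|\eta-\zeta\|^2\}$. Hence
$$\ln\mathbb E_\eta[1-\varphi_\zeta]+K(\eta)\le C\{1+\Lambda_{\mathcal U}(\nu)+\sqrt s\,r\}-(cr^2-C\|\nu\|^2)_+.$$
At most $(2j+1)^s\le(1+\sqrt s)^se^{2j\sqrt s}$ points of $\mathcal M$ have $j-1\le r<j$. We sum over these shells, using $1-\varphi\le\sum_\zeta(1-\varphi_\zeta)$. Beyond $j=C(1+\|\nu\|+\sqrt s)$ the terms decay geometrically. The sum therefore adds at most $C\{\sqrt s\|\nu\|+s\ln(2+s)\}$ to $C\{1+\Lambda_{\mathcal U}(\nu)\}$.

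**Showing that the explicit tests suffice.** Both $\Pi^\perp Z$ and a centered Bernoulli vector satisfy $\ln\mathbb Ee^{\langle h,\cdot\rangle}\le\|h\|^2/2$. So (A3) holds for them, and a constant threshold $A$ gives level $\alpha$. For $\nu=\sum_ja_ju_j+h$, identity (A1), applied to $\Pi^\perp Y$ in the Gaussian case, bounds the loss by $A\sum_j|a_j|\sqrt{\ln(j+1)}+\|h\|^2/2$. ∎

### Proof of Theorem 2

**Showing (3).** Suppose that $\mathcal T\subset V+r\mathbb B$, and write $\nu=t_\nu+h_\nu$ accordingly. Then
$$\ln\sum_\nu\pi_\nu e^{\langle\nu,Z\rangle}\le\sup_{t\in V}\langle t,Z\rangle+\ln\sum_\nu\pi_\nu e^{\langle h_\nu,Z\rangle},$$
and Jensen's inequality gives $G\le W$.

Conversely, apply Lemma 3 to a selection in $\mathcal T$, with $a=(\sqrt5-1)/2$, so that $a=1-a^2$. The Gibbs variational inequality, applied to the law of $\Theta$ given $\tilde Z$, yields
$$G(\mathcal T)\ge\mathbb E\langle\Theta,\tilde Z\rangle-\mathbb E\,\mathrm{KL}(Q_\Theta\|\gamma)\ge aJ(\Theta),$$
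where $g\equiv1$. Lemma 4 gives $W\le2G/a\le4G$.

**Showing (2).** Let $\Phi_\pi(z)=\ln\sum_\nu\pi_\nu e^{\langle D\nu,z\rangle}$ and $F=\sup_\pi\mathbb E\Phi_\pi(D^{-1}\xi)$. The second and third coordinate derivatives of $\Phi_\pi$ are central moments of a variable bounded by $C\tau$. So $\Phi_\pi$ is $C\tau$-regular, and Lemma 1 gives $\mathrm{Var}\,\Phi_\pi(D^{-1}\xi)\le C\rho^2$.

If $\varphi$ has maximal loss $L$, then $\mathbb E[(1-\varphi)e^{\Phi_\pi-L}]\le1$. Fact 3 and Chebyshev's inequality give $F\le L+C(1+\rho)$. Conversely, $\mathbb I\{\Phi_\pi>F+C\rho\}$ has level $\alpha$, so fact 2 gives $\mathcal R\le F+C\rho$. By Lemma 1,
$$G(c_-D\mathcal T)\le F\le G(c_+D\mathcal T).$$

The function $f(t)=G(tD\mathcal T)$ is convex and nonnegative, with $f(0)=0$. From (3) and $W(t\mathcal T)\le t^2W(\mathcal T)$ for $t\ge1$, we obtain $f(tu)\le4t^2f(u)$ for $t\ge1$. This proves (2) when $\tau\ge c$. With convexity, it also gives $|f(t)-f(1)|\le15|t-1|f(1)$ on $[0,2]$. This proves (2) when $\tau<c$, since then $c_\pm=1\pm C\tau$.

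In the Gaussian case, $c_\pm=1$. For $s\ge1$, the lower bound follows by restricting to $\eta_0=0$. The upper bound follows by replacing $\varphi$ with $\mathbb E_0[\varphi\mid\Pi^\perp Y]$. ∎

### Proof of Theorem 3

**Upper bound.** Choose $V_i$ and $r_i\le\rho_i$ with $\mathcal T_i\subset V_i+r_i\mathbb B$ and $w(V_i)+r_i^2/2\le W(\mathcal T_i)+1$. We may assume that $V_i\subset2\rho_i\mathbb B$. Put $g_i=1+W(\mathcal T_i)+\rho_i\sqrt{\ln(i+1)}$. Gaussian concentration gives
$$\mathbb P\Big[\sup_{v\in V_i}\langle v,Z\rangle>(1+t)g_i\Big]\le(i+1)^{-t^2/8}.$$
Hence $\{0\}\cup\bigcup_iV_i/g_i$ has width at most $C$. Fact 1 gives a dictionary with $\Lambda_{\mathcal U}\le Cg_i$ on $\mathcal T_i$, and Theorem 1(a) applies.

For a single class the extra term is absorbed. Indeed, $\pm\nu\in V+r\mathbb B$ forces $w(V)\ge c(\|\nu\|-r)$, so that $\rho\le C(1+W(\mathcal T))$.

**Lower bound.** For $\theta\in\mathcal L^\perp$ and $l\in\mathcal H_0$, with $b'$ applied componentwise,
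$$\mathrm{KL}(P_l\|P_\theta)-\mathrm{KL}(P_0\|P_\theta)=\mathrm{KL}(P_l\|P_0)-\langle\theta,\,b'(l)-b'(0)-b''(0)l\rangle\ge(c-C\|\theta\|_\infty)\|l\|^2.$$
So there is a constant $\delta\in(0,1]$ such that $0$ is a closest null point to every $\theta\in\delta\mathcal T\subset\mathcal T$. In the Gaussian case the inner product vanishes, and $\delta=1$. Theorem 2 for the simple null $0$ now gives
$$\mathcal R(\mathcal T)\ge cW(\mathcal T)-C(1+\rho).$$

Furthermore, $\max_\pm e^{\ell_\varphi(\pm\theta)}\ge\mathbb E[(1-\varphi)\cosh\langle\theta,\xi\rangle]$. By the Berry–Esseen theorem, $\mathbb P[|\langle\theta,\xi\rangle|\le c\|\theta\|]\le(1-\alpha)/2$ once $\|\theta\|\ge C$. Thus $\mathcal R(\mathcal T)\ge c\rho-C$. A convex combination of the two lower bounds eliminates $\rho$. ∎

### Proof of Theorem 4

Let $M=\max_j|\langle u_j,Z\rangle|$. By (A1), the test that accepts when $\max_j|\langle u_j,Y\rangle|\le\sqrt{q^*}$ has loss at most $R\sqrt{q^*}$.

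For any test, averaging over the signals $\pm Ru_j$ gives
$$\sup_{\theta\in\mathcal T}e^{\ell_\varphi(\theta)}\ge\frac{\mathbb E[(1-\varphi)e^{RM}]}{2p}\ge\frac{e^{R\sqrt{q^*}-1}}{2p}\Big(1-\alpha-\mathbb P\big[M\le\sqrt{q^*}-1/R\big]\Big).$$
Since $M$ is $1$-Lipschitz, Gaussian isoperimetry shows that the normal quantile of $\mathbb P[M\le t]$ grows with slope at least one in $t$. The last bracket is therefore at least $c/R$, which proves the lower bound.

Under the null, $T_n=nM^2/\|\Pi^\perp Z\|^2$, and $\|\Pi^\perp Z\|^2/n\to1$ in probability. The same slope bound and $q^*\ge c$ show that the exact quantile $q_n$ of $T_n$ satisfies $q_n\le(1+o(1))q^*$. As in [1], the loss is at most
$$\ln\mathbb E\exp\big(R\sqrt{q_n/n}\,\|Z\|\big)\le R\sqrt{q_n}+\frac{R^2q_n}{2n}.$$
Since $q^*\le2\ln(2p/\alpha)$, both the last term and $\ln(pR)$ are $o(R\sqrt{q^*})$. ∎

### Proof of Lemma 1

Let $f$ be $H$ viewed as a function of its $i$-th coordinate. Regularity gives $e^{-m|t|}f''(0)\le f''(t)\le e^{m|t|}f''(0)$. Integrating twice,
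$$f''(0)\,\omega_-(t)\le f(t)-f(0)-tf'(0)\le f''(0)\,\omega_+(t),\qquad \omega_\pm(t):=\frac{e^{\pm m|t|}\mp m|t|-1}{m^2}.$$
The $\xi_i$ are centered, their variances are bounded below, and each exponential moment is bounded uniformly. We can therefore choose $c_\pm$ such that, for all $i$,
$$\mathbb E\omega_+(c_-Z_1)\le\mathbb E\omega_-(\xi_i),\qquad \mathbb E\omega_+(\xi_i)\le\mathbb E\omega_-(c_+Z_1).$$
Then $\mathbb Ef(c_-Z_1)\le\mathbb Ef(\xi_i)\le\mathbb Ef(c_+Z_1)$, and we replace the coordinates one at a time. For unit variances, the bound $|\omega_\pm(t)-t^2/2|\le m|t|^3e^{m|t|}$ permits $c_\pm=1\pm Cm$.

For the variance, the first display gives $\mathrm{Var}f(\xi_i)\le C\{f'(0)^2+f''(0)^2\}$. With probability at least $c$, two independent copies of $\xi_i$ lie in $[-C,C]$ and differ by at least $c$. The corresponding values of $f'$ then differ by at least $cf''(0)$, so $f''(0)^2\le C\,\mathbb Ef'(\xi_i)^2$. Also, $|f'(0)|\le|f'(\xi_i)|+f''(0)|\xi_i|e^{m|\xi_i|}$.

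Hence $\mathrm{Var}f(\xi_i)\le C\,\mathbb Ef'(\xi_i)^2$, and the Efron–Stein inequality finishes the proof. The Gaussian case is the Gaussian Poincaré inequality. ∎

### Proof of Lemma 2

The function $2^{-l}F_l$ exceeds $\max\{2^{-l}\Phi_l,\,2^{-l-1}F_{l+1}\}$ by an amount in $[0,2^{-l}\ln2]$. By induction it is convex, and its gradient is a convex combination of $0$ and the vectors $\theta/g_\theta$. This proves the first two claims.

Let primes denote derivatives in one coordinate. Each $F_l$ is the log-sum-exp of affine functions and of $F_{l+1}/2$, and all of these have slopes in $[-\tau,\tau]$. Under the associated Gibbs weights, let $\sigma_l^2$ and $\kappa_l$ be the variance and third central moment of the slopes. Let $w_l$ be the weight of $F_{l+1}/2$, and let $\delta_l=F'_{l+1}/2-F'_l$. Then
$$F_l''=\sigma_l^2+\tfrac12w_lF_{l+1}'',\qquad F_l'''=\kappa_l+\tfrac32w_l\delta_lF''_{l+1}+\tfrac12w_lF'''_{l+1},$$
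with $|\kappa_l|\le2\tau\sigma_l^2$ and $w_l\delta_l^2\le\sigma_l^2\le\tau^2$.

Put $A_l=2^{-l}w_0\cdots w_{l-1}$. Unrolling the recursions gives
$$F_0''=\sum_lA_l\sigma_l^2,\qquad F_0'''=\sum_lA_l\kappa_l+3\sum_{j<l}A_l\sigma_l^2\delta_j.$$
For $j<l$ we have $A_l\delta_j^2\le2^{j-l}A_j\sigma_j^2$. The arithmetic–geometric mean inequality therefore gives
$$A_l\sigma_l^2|\delta_j|\le\frac\tau2A_l\big\{2^{(j-l)/2}\sigma_l^2+2^{(l-j)/2}\delta_j^2\big\}\le\frac\tau2\,2^{(j-l)/2}\big\{A_l\sigma_l^2+A_j\sigma_j^2\big\}.$$
Since $\sum_{i\ge1}2^{-i/2}=1+\sqrt2$, we conclude that $|F_0'''|\le(5+3\sqrt2)\tau F_0''\le10\tau F_0''$. ∎

### Proof of Lemma 3

Let $Z'\sim\gamma$ be independent of $(\Theta,Z)$, and put
$$U=ax_\Theta+\sqrt{1-a^2}\,Z',\qquad V=aZ+\sqrt{1-a^2}\,Z'.$$
Then $V\sim\gamma$ and $\mathbb E[V\mid\Theta,Z']=U$, so $\mathbb E[V\mid U]=U$.

Given $(\Theta,U)$, draw $\tilde Z$ from the conditional law of $V$ given $U$ alone. Then $\tilde Z\sim\gamma$ and $\mathbb E[\tilde Z\mid\Theta]=\mathbb E[U\mid\Theta]=ax_\Theta$.

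Write $N_x=\mathcal N(ax,(1-a^2)I_n)$, and let $\mu$ be the law of $U$. By data processing,
$$\mathrm{KL}(Q_\theta\|\gamma)\le\mathrm{KL}(N_{x_\theta}\|\mu).$$
The average of the right-hand side can only increase when the mixture $\mu$ is replaced by $N_0$. This gives the first bound. If $\mathbb P[x_\Theta=0]\ge1/2$, then $\mu\ge N_0/2$, which gives the second. ∎

### Proof of Lemma 4

First let $\mathcal T$ be finite, and put
$$\Psi(t):=\mathbb E\max_{\theta\in\mathcal T}\frac{\langle t_\theta,Z\rangle+\|\theta-t_\theta\|^2/2}{g_\theta}.$$
Clearly $\Psi(t)\ge w(\{t_\theta/g_\theta\})$. Also $\Psi(t)\ge\|\theta-t_\theta\|^2/(2g_\theta)$ for each $\theta$, so $\Psi$ has a minimizer.

The maximum can be written as a maximum over randomized selection rules, which form a weak\* compact convex set. The resulting objective is affine and continuous in the rule, and convex in $t$. By Sion's theorem,
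$$\min_t\Psi(t)=\sup_\Theta\inf_t\mathbb E\,\frac{\langle t_\Theta,x_\Theta\rangle+\|\Theta-t_\Theta\|^2/2}{g_\Theta}=\sup_\Theta J(\Theta)\le J_0,$$
where the inner infimum is attained at $t_\theta=\theta-x_\theta$.

For general $\mathcal T$, consider the product of the closed balls $\|\theta-t_\theta\|^2\le2J_0g_\theta$, which is compact. The width constraints for finite subsets of $\mathcal T$ are closed and have the finite intersection property. Some $t$ therefore satisfies all of them. Since the width of a set is the supremum of the widths of its finite subsets, this $t$ proves the lemma. ∎
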